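\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}

\title{The Value of $k$ Battery Readings in an Energy Harvesting Communication System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An energy harvesting transmitter with an unlimited battery can reach the capacity of the additive white Gaussian noise (AWGN) channel without ever looking at its battery. We determine what this costs at block length $n$, and what is recovered by looking $k$ times. The arrivals are i.i.d.\ with positive variance and finite third moment, the error probability is fixed, and, as in the save-and-transmit scheme, running out of energy counts as an error. For $k=0$, we find the exact second-order term of the logarithm of the maximum code size. It falls short, by order $\sqrt n$, of the known upper bound for a transmitter that sees every arrival. Next, for each fixed $k\ge1$, we show that the shortfall has order $n^{1/(k+2)}(\log n)^{(k+1)/(k+2)}$ and find its exact constant. The converse allows adaptively timed readings that reveal all past arrivals. The matching scheme reads only the battery level, at times fixed in advance.
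\end{abstract}

\section{Introduction}

In this paper, we ask how often an energy harvesting transmitter needs to measure its stored energy. Ozel and Ulukus \cite{OU10} showed that the AWGN channel with i.i.d.\ energy arrivals of mean $P$ and an unlimited battery has capacity $\frac12\log(1+P)$. Their {\it save-and-transmit} scheme stays silent for a while, sends a Gaussian codeword, and counts an error if the energy runs out. They stress that this scheme needs no information about the arrivals. Such information is therefore worthless as far as capacity is concerned.

At a finite block length, the situation is different. A transmitter that does not know its battery level must hold a reserve against a poor harvest, and whatever remains at the end of the block is wasted. A reading lets it release the reserve. An early reading leaves much of the harvest unknown, while a late one leaves too few channel uses to spend the reserve efficiently. We solve this tradeoff for every fixed number $k$ of readings. We keep the error criterion of save-and-transmit, fix the error probability, and assume that the arrivals have positive variance and finite third moment.

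First, we consider $k=0$. We find the best second-order term over all codes that use no energy information, which gives the limit of every possible refinement of save-and-transmit within this class. A {\it save-while-transmitting} scheme attains it. This term is strictly worse than that of a fully informed transmitter.

Secondly, we consider $k\ge1$. One reading already recovers the whole second-order loss. What remains is a third-order loss of order $n^{1/3}(\log n)^{2/3}$ nats with one reading, $n^{1/4}(\log n)^{3/4}$ with two, and so on. We prove that no code with $k$ readings avoids this loss, and we match the bound, including its constant, with a {\it read-and-rescale} scheme.

\subsection{Relevant Literature}

The second-order term of the ordinary AWGN channel is due to Hayashi \cite{Hay09} and Polyanskiy {\it et al.} \cite{PPV10}. For save-and-transmit \cite{OU10,OU12}, Fong, Tan and Yang \cite{FTY} obtain a backoff of $O(\sqrt{n\log n})$ nats. Shenoy and Sharma \cite{SS} reduce it to $O(\sqrt n)$. Fong, Tan and \"Ozg\"ur \cite{FTO} improve its dependence on the error probability, and Fong, Yang and Yener \cite[Cor.~4]{FYY} improve the constant at high power by transmitting slightly below $P$. These are all codes with $k=0$ in our terminology. Second-order converses for an informed transmitter appear in \cite{FTO,SS}, and they do not match the achievable terms in these works. The best-effort-transmit scheme of \cite{OU10} is analyzed in \cite{FYY}. It consults the battery in every channel use, so our bounds for fixed $k$ do not apply to it.

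Several of our tools are borrowed. The converse starts from the hypothesis testing bound of \cite{Hay09,PPV10}. Rescaling one common codebook is suggested in a footnote of \cite{OU10}, following Caire and Shamai \cite{CS99}. The cyclic shift argument is classical \cite{Spi56}. Correcting a plan a few times, at instants that crowd toward the deadline, is familiar in revenue management \cite{RW08,Jas14,LWZ}. Polynomial losses whose exponents fall with the number of corrections occur there and in batched bandit problems \cite{PRCS}. Our contribution is the coding theorem, with a converse over all encoders with $k$ readings and exact constants.

\section{AWGN Channel with $k$ Battery Readings}

The channel is $Y_t=X_t+N_t$, $t=1,\ldots,n$, with i.i.d.\ standard normal noise. The arrivals $E_t\ge0$ are i.i.d.\ with mean $P>0$, variance $\sigma^2>0$ and $\E[E_1^3]<\infty$. The message $W$ is uniform on $\{1,\ldots,M\}$. Message, arrivals and noise are independent, and the decoder sees only $Y^n$. Define
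\begin{equation}
F_t=\sum_{i=1}^t(E_i-P),\qquad B_t=\sum_{i=1}^t(E_i-X_i^2).
\end{equation}
Thus $B_t$ is the battery level. Let $\cS$ be the event that energy is sufficient, i.e., $B_t\ge0$ for all $t\le n$.

A {\it code with $k$ readings} uses times $0=\tau_0\le\tau_1\le\cdots\le\tau_{k+1}=n$. Segment $j$ consists of the channel uses in $(\tau_{j-1},\tau_j]$. The time $\tau_j$ and all symbols of segment $j$ are functions of $W$ and $E_1,\ldots,E_{\tau_{j-1}}$. We write
\[
\ell_j=\tau_j-\tau_{j-1},\qquad \Delta_j=F_{\tau_j}-F_{\tau_{j-1}}.
\]
As in \cite[Sec.~III]{OU10}, communication succeeds if $\cS$ occurs and the decoder outputs $W$. What is sent after a shortage is immaterial, so the transmitter can obey the energy constraints surely by falling silent. Let $M_k(n,\epsilon)$ be the largest $M$ for which the success probability can be at least $1-\epsilon$.

Logarithms are natural. The arrival law, $k$ and $\epsilon\in(0,1)$ are fixed, and $n$ is large. Asymptotic estimates are uniform over codes and sample paths, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$. The standard normal distribution function is $\Phi$.

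\section{The Maximum Code Size}

Let $C(p)=\frac12\log(1+p)$ and $V(p)=\frac{p(p+2)}{2(1+p)^2}$. Put $C=C(P)$, $V=V(P)$ and
\[
c=\frac1{2(1+P)},\quad a=c\sigma,\quad V_E=V+a^2,\quad \theta=\frac V{V_E}.
\]
Even a transmitter that sees every arrival satisfies
\begin{equation}\label{bench}
\log M\le nC+\sqrt{nV_E}\,\Phi^{-1}(\epsilon)+O(\log^2n).
\end{equation}
For maximal error, this is proved with a smaller remainder in \cite[Thm.~1]{SS}.\footnote{The constant displayed in (26) of the arXiv text of \cite{FTO} differs from that of \cite{SS}. Theorem~\ref{thk} confirms the latter. Our proofs rely on neither.} We recover it for average error in Section~\ref{upper}. The following theorems give the distance from this benchmark.

\begin{theorem}\label{th0}
In the model of Section II,
\[
\log M_0(n,\epsilon)=nC-\nu\sqrt n+o(\sqrt n),
\]
where
\begin{equation}\label{nu}
\nu=\min\big\{au+\sqrt V v:\ \Phi(u)\Phi(v)\ge1-\epsilon\big\}.
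\end{equation}
Moreover, $-\nu<\sqrt{V_E}\,\Phi^{-1}(\epsilon)$.
\end{theorem}

\begin{theorem}\label{thk}
In the model of Section II, for each fixed $k\ge1$,
\[
\log M_k(n,\epsilon)=nC+\sqrt{nV_E}\,\Phi^{-1}(\epsilon)-(k+2+o(1))T,
\]
where
\begin{equation}\label{T}
T=\Big[\frac{\theta n}4\,(a^2\Lambda)^{k+1}\Big]^{\frac1{k+2}},\qquad \Lambda=\frac{k}{k+2}\log n.
\end{equation}
\end{theorem}

As a numerical example, take exponential arrivals with $P=1$ and $\epsilon=0.01$. The coefficient of $\sqrt n$ is about $-2.19$ with no reading and $-1.54$ with one. To second order, one reading halves the block length needed for a given gap to capacity.

The minimum in (\ref{nu}) is attained because feasible $u,v$ are bounded below. Let $(u,v)$ attain it, and let $G_1,G_2$ be independent standard normals. The event $\{G_1\le u,G_2\le v\}$ lies in $\{aG_1+\sqrt VG_2\le\nu\}$, and the difference has positive probability. Hence $1-\epsilon<\Phi(\nu/\sqrt{V_E})$, which is the last claim of Theorem~\ref{th0}.

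We next collect the estimates used in both directions of the proofs. Put $s=\sqrt{nV}$ and $\delta_n=(\log^2n)/\sqrt n$. For $k\ge1$, put $\rho=T/(a^2\Lambda)$. Then $\rho$ grows polynomially in $n$, $\delta_n=o(T/\sqrt n)$, and
\begin{equation}\label{scales}
\theta n=4T\rho^{k+1},\qquad T/\sqrt n=e^{-\Lambda/2+o(\log n)}.
\end{equation}

\subsection{Information Carried by a Power Schedule}

The loss from using power $p\ge0$ in place of $P$ is measured by
\[
\psi(p)=C+c(p-P)-C(p).
\]
With $z=2c(p-P)$, we have $\psi=\frac12(z-\log(1+z))$. Therefore
\begin{equation}\label{psi}
\psi(p)\asymp\min\{(p-P)^2,|p-P|\}\quad\text{on }[0,\infty).
\end{equation}
Also, $\psi(P+y)\le c^2y^2$ for $y\ge0$, and $\psi(P+y)\sim c^2y^2$ as $y\to0$.

A {\it schedule} $q$ divides $\{1,\ldots,n\}$ into intervals, called pieces, and assigns a power $q(t)\ge0$ that is constant on each piece. Define
\[
D(q)=\sum_t(q(t)-P),\qquad J(q)=\sum_t\psi(q(t)),
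\]
so that $\sum_tC(q(t))=nC+cD-J$. A word $x$ {\it fits} $q$ if, on each piece of length $\ell$ and power $q_0$, its energy is within $1+q_0$ of $\ell q_0$. Let $Q_q=\prod_t\mathcal N(0,1+q(t))$, and let $\imath_q(x;y)$ be the logarithm of the density of $\mathcal N(x,I)$ with respect to $Q_q$ at $y$.

\begin{lemma}\label{na}
If $q$ has $O(\log n)$ pieces and $x$ fits $q$, then, uniformly in $r$,
\begin{multline*}
\Pr[\imath_q(x;x+N^n)>nC+r]\\
=\Phi\Big(\frac{cD-J-r}s\Big)+O\Big(\delta_n+\frac{|D|+J}n\Big).
\end{multline*}
\end{lemma}

\begin{IEEEproof}
By rotational invariance within each piece, we may take $x_t$ equal to a constant $\sqrt p$ on that piece. If the scheduled power is $q_0$, channel use $t$ contributes
\begin{equation}\label{summand}
C(q_0)+\frac{p-q_0}{2(1+q_0)}+\frac{\sqrt p\,N_t}{1+q_0}-\frac{q_0(N_t^2-1)}{2(1+q_0)}.
\end{equation}
Since $p\le1+2q_0$, the coefficients of $N_t$ and $N_t^2-1$ are bounded by one in magnitude. The sum has mean $nC+cD-J+O(\log n)$ and variance $s_q^2=\sum_tV(q(t))+O(\log n)$. The function $V(\cdot)$ has bounded first and second derivatives, so (\ref{psi}) gives
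\[
V(q_0)=V+V'(P)(q_0-P)+O(\psi(q_0)).
\]
Thus $s_q^2=s^2+O(|D|+J+\log n)$. If $|s_q^2-s^2|>s^2/2$, the claim is trivial. Otherwise, the Berry--Esseen theorem applies with error $O(n^{-1/2})$, and replacing $s_q$ by $s$ changes the normal probability by $O(|s_q^2-s^2|/n)$.
\end{IEEEproof}

\subsection{Fluctuations of the Harvest}

Write a normal variable of variance $s^2$ as a sum of $n$ i.i.d.\ terms and add $cF_m$. The Berry--Esseen theorem then gives, uniformly in $x$ and $0\le m\le n$,
\begin{equation}\label{be}
\E\,\Phi\Big(\frac{cF_m-x}s\Big)=\Phi\Big(\frac{-x}{\sqrt{nV+a^2m}}\Big)+O(n^{-1/2}).
\end{equation}
We also need standard moderate deviation bounds.

\begin{lemma}\label{tail}
Fix $\alpha>0$. For $n^\alpha\le\ell\le n$ and $0\le g\le\sqrt{\log n}$,
\begin{align}
\Pr\Big[\min_{t\le\ell}F_t\le-g\sigma\sqrt\ell\Big]&\le2e^{-g^2/2},\label{tailup}\\
\Pr\Big[-g-6\le\frac{F_\ell}{\sigma\sqrt\ell}<-g\Big]&\ge e^{-g^2/2-O(g+1)}.\label{taillow}
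\end{align}
\end{lemma}

\begin{IEEEproof}
Since $E_1\ge0$, the function $\kappa(\lambda)=\log\E e^{-\lambda(E_1-P)}$ is finite for $\lambda\ge0$. It has $\kappa(0)=\kappa'(0)=0$ and, by the moment assumption, $\kappa''(\lambda)=\sigma^2+O(\lambda)$ as $\lambda\downarrow0$. Doob's inequality for $e^{-\lambda F_t}$ with $\lambda=g/(\sigma\sqrt\ell)$ bounds the first probability by $\exp(-g^2/2+O(g^3/\sqrt\ell))$.

For the second, tilt the law by $e^{-\lambda F_\ell-\ell\kappa(\lambda)}$ with $\lambda=(g+3)/(\sigma\sqrt\ell)$. Now $F_\ell/(\sigma\sqrt\ell)$ has mean $-g-3+o(1)$ and variance $1+o(1)$. By Chebyshev's inequality, the event has tilted probability at least $1/2$. On this event, the density of the original law with respect to the tilted one is at least $\exp(-(g+3)(g+6)+(g+3)^2/2-o(1))$.
\end{IEEEproof}

\section{The Upper Bound}\label{upper}

From now on, $r=\log M-nC$. Discarding the worst messages does not increase the average error. Hence, to bound $M_k$, it suffices to rule out one value of $M$ for each large $n$.

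\subsection{Reduction to Power Control}

Given a code with $k$ readings, let $p_j$ be the average power used in segment $j$, with $p_j=P$ for an empty segment. These powers form a random schedule $p$. Define the {\it loss}
\begin{equation}\label{loss}
L=cB_n+\sum_{j=1}^{k+1}\ell_j\psi(p_j).
\end{equation}
The first term accounts for unused energy and the second for uneven power. Both are nonnegative on $\cS$. Since $D(p)=F_n-B_n$, we have $cD(p)-J(p)=cF_n-L$.

\begin{lemma}\label{red}
If a code with $k$ readings has error at most $\epsilon$ and $r=O(\sqrt n)$, then, conditionally on some message,
\[
1-\epsilon\le\E\Big[\one_{\cS}\,\Phi\Big(\frac{cF_n-L-r}s\Big)\Big]+O(\delta_n).
\]
\end{lemma}

\begin{IEEEproof}
Discard the event $|F_n|>\sqrt n\log n$, which has probability $O(n^{-1/2})$ by the Berry--Esseen theorem. On the rest of $\cS$, every $p_j$ is at most $2nP$. Round each $p_j$ up to a multiple of $1/n$. The resulting schedule $q$ lies in a fixed family $\cQ$ of size $n^{O(1)}$, counting all choices of reading times. The transmitted word fits $q$, and rounding changes $D$ and $J$ by $O(1)$.

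Let $\mathcal D_w$ be the decoding region of $w$, and let $\gamma=\log M-\log(n|\cQ|)$. Given $w$ and the arrivals, the word $x$ is fixed, and it is decoded correctly with probability at most
\[
\Pr[\imath_q(x;x+N^n)>\gamma]+e^\gamma\sum_{q'\in\cQ}Q_{q'}(\mathcal D_w).
\]
The regions are disjoint, so the second term averages over $w$ to at most $1/n$.

If $L\le\sqrt n\log^2n$, then $|D|+J=O(\sqrt n\log^2n)$, and Lemma~\ref{na} bounds the first term by $\Phi((cF_n-L-r)/s)+O(\delta_n)$. Otherwise, $\gamma$ exceeds the mean of $\imath_q$ by at least $\frac12\sqrt n\log^2n$. The centered terms in (\ref{summand}) are independent and uniformly subexponential, so Bernstein's inequality bounds the first term by $O(1/n)$. Average over the arrivals and choose the best message.
\end{IEEEproof}

The proof did not use how $x$ depends on the arrivals. Applying it to an arbitrary encoder, with the whole block as one segment, and using $L\ge0$ and (\ref{be}), we get (\ref{bench}).

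\subsection{No Readings}

Let $k=0$, and suppose that $r=(-\nu+\eta)\sqrt n+o(1)$ is achievable for some $\eta>0$ and infinitely many $n$. For the message in Lemma~\ref{red}, $D(p)$ is deterministic. Write $D(p)=-u_n\sigma\sqrt n$ and define $v_n$ by $au_n+\sqrt Vv_n=-r/\sqrt n$. The event $\cS$ requires $F_n\ge-u_n\sigma\sqrt n$, and $cF_n-L\le cD(p)$. Hence
\[
1-\epsilon\le\Phi(u_n)\Phi(v_n)+o(1).
\]
It follows that $u_n$ and $v_n$ are bounded below, and therefore bounded. A limit point is feasible in (\ref{nu}) with value $\nu-\eta$, a contradiction. This proves the upper bound in Theorem~\ref{th0}.

\subsection{One or More Readings}

Let $k\ge1$ and $0<\eta<1/3$. Suppose that
\[
r=\sqrt{nV_E}\,\Phi^{-1}(\epsilon)-(1-3\eta)(k+2)T+o(1)
\]
is achievable for infinitely many $n$. Fix the message in Lemma~\ref{red} and put $Z=(cF_n-r)/s$. By (\ref{be}), $\E\Phi(Z)=1-\epsilon+O(T/\sqrt n)$. Since $L\ge0$ on $\cS$, Lemma~\ref{red} and (\ref{scales}) give
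\begin{equation}\label{budget}
\E[\one_{\cS^c}\Phi(Z)]\le e^{-\Lambda/2+o(\log n)}.
\end{equation}
In words, a shortage must be rare among those harvests that could have supported the message.

{\it Step 1: Every long segment needs a reserve.} Define
\[
g(\ell)=\sqrt{\frac{(1-\eta)\Lambda}{1+a^2\ell/(nV)}},\qquad \omega=(\log n)^{1/4}.
\]
The planned reserve at the end of segment $j$ is
\[
\mu_j=B_{\tau_j}-\Delta_j=B_{\tau_{j-1}}+\ell_j(P-p_j).
\]
Let $\mathcal B_j$ be the event that
\[
\ell_j\ge T,\quad \mu_j<g(\ell_j)\sigma\sqrt{\ell_j},\quad |F_{\tau_{j-1}}|\le k\omega\sqrt n.
\]
This event and $\ell_j$ are determined by the arrivals up to the stopping time $\tau_{j-1}$. Condition on these arrivals, assume $\mathcal B_j$, and write $g=g(\ell_j)$. The later arrivals are still i.i.d. By (\ref{taillow}) and Chebyshev's inequality, the independent events
\[
-g-6\le\frac{\Delta_j}{\sigma\sqrt{\ell_j}}<-g,\qquad F_n-F_{\tau_j}\ge-2\sigma\sqrt n
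\]
both occur with probability at least $e^{-g^2/2-o(\log n)}$. When they do, $B_{\tau_j}<0$ and $Z\ge-ag\sqrt{\ell_j}/s-O(\omega)$, so
\[
\Phi(Z)\ge\exp\Big(-\frac{a^2g^2\ell_j}{2nV}-o(\log n)\Big).
\]
Multiplying these bounds and using the definition of $g$,
\[
\E[\one_{\cS^c}\Phi(Z)]\ge\Pr[\mathcal B_j]\,e^{-(1-\eta)\Lambda/2-o(\log n)}.
\]
Comparison with (\ref{budget}) shows that $\Pr[\mathcal B_j]\to0$.

Conditional use of Chebyshev's inequality also gives $\Pr[|\Delta_j|>\omega\sqrt{\ell_j}]\le\sigma^2/\omega^2$. If none of these deviations occurs, the third condition in every $\mathcal B_j$ holds. Since $\omega=o(g(\ell))$, we conclude that with probability $1-o(1)$, for all $j\le k+1$,
\begin{align}
|\Delta_j|&\le\omega\sqrt{\ell_j},\label{typ}\\
B_{\tau_j}&\ge(1-o(1))\,g(\ell_j)\sigma\sqrt{\ell_j}\quad\text{if }\ell_j\ge T.\label{res}
\end{align}

{\it Step 2: A small loss forces geometric spacing.} Consider a sample path in $\cS$ that satisfies (\ref{typ}), (\ref{res}) and $L\le(k+2)T$. Put $R_j=n-\tau_j+T$. Energy balance after $\tau_j$ gives
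\[
B_{\tau_j}\le B_n+\sum_{i>j}|\Delta_i|+\sum_{i>j}\ell_i|p_i-P|.
\]
The first term is $O(T)$ by (\ref{loss}), and the second is $O(\omega\sqrt{R_j})$. By (\ref{psi}), $|p-P|=O(\sqrt{\psi(p)}+\psi(p))$, so the Cauchy--Schwarz inequality bounds the third by $O(\sqrt{R_jL}+L)$. Therefore
\begin{equation}\label{Bup}
B_{\tau_j}=O(\sqrt{TR_j}),\qquad 1\le j\le k+1.
\end{equation}
If $\ell_j\ge T$, then (\ref{res}) and (\ref{Bup}) yield $\ell_j\log n=O(TR_j)$, that is, $\ell_j=O(\rho R_j)$. This also holds if $\ell_j<T$. Hence each of the $k+1$ ratios $R_{j-1}/R_j$ is $O(\rho)$. Their product is $(n+T)/T\asymp\rho^{k+1}$ by (\ref{scales}), so each ratio has order exactly $\rho$. Consequently $\ell_1\sim n$, every $\ell_j$ exceeds $T$, and
\begin{equation}\label{orders}
\ell_j\asymp T\rho^{k+2-j},\qquad B_{\tau_j}\asymp T\rho^{(k+1-j)/2},
\end{equation}
where the second relation uses (\ref{res}) and (\ref{Bup}).

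{\it Step 3: The loss on such a path.} For $1\le j\le k$, (\ref{typ}) and (\ref{orders}) give
\[
\ell_{j+1}(p_{j+1}-P)=B_{\tau_j}-B_{\tau_{j+1}}+\Delta_{j+1}\sim B_{\tau_j},
\]
and $B_{\tau_j}/\ell_{j+1}\to0$. Thus $\ell_{j+1}\psi(p_{j+1})\sim c^2B_{\tau_j}^2/\ell_{j+1}$. Moreover, $g(\ell_1)^2\sim(1-\eta)\theta\Lambda$, while $g(\ell_j)^2\sim(1-\eta)\Lambda$ for $j\ge2$. By (\ref{loss}) and (\ref{res}), $L$ is at least $1-\eta-o(1)$ times
\begin{equation}\label{amgm}
a^2\Lambda\Big(\frac{\theta n}{\ell_2}+\sum_{j=2}^k\frac{\ell_j}{\ell_{j+1}}\Big)+a\sqrt{\Lambda\ell_{k+1}}.
\end{equation}
Split the last term into two equal halves. The product of the resulting $k+2$ terms is $\theta n(a^2\Lambda)^{k+1}/4=T^{k+2}$. By the arithmetic--geometric mean inequality, (\ref{amgm}) is at least $(k+2)T$.

With $T'=(1-2\eta)(k+2)T$, we have shown that $\Pr[\cS,\,L<T']\to0$. Since $\Phi$ is $1$-Lipschitz, (\ref{be}) gives
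\begin{align*}
&\E[\one_\cS\Phi(Z-L/s)]\\
&\quad\le\E\Phi(Z-T'/s)+(T'/s)\Pr[\cS,\,L<T']\\
&\quad=\Phi\Big(\Phi^{-1}(1-\epsilon)-\frac{\eta(k+2)T}{\sqrt{nV_E}}\Big)+o(T/\sqrt n).
\end{align*}
This is below $1-\epsilon$ by order $T/\sqrt n$, contradicting Lemma~\ref{red}. Letting $\eta\downarrow0$ proves the upper bound in Theorem~\ref{thk}.

\section{The Save-While-Transmitting Scheme}

We change save-and-transmit in two ways. The codewords are drawn so that they never run ahead of their power schedule, and the reserve is built by slightly lowering the power, with only $O(\log n)$ silent symbols.

\subsection{The Codebook}

We allow readings here, for use in the next section. A {\it policy} has a fixed partition into $O(\log n)$ pieces and $k$ fixed reading times at ends of pieces. It chooses the power of each piece from the values of $F_t$ at the earlier reading times. The transmitter knows its own consumption, so it obtains these values by reading the battery level. The {\it nominal battery} of the resulting schedule $q$ is
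\[
b_t=\sum_{i\le t}(E_i-q(i)).
\]

\begin{lemma}\label{code}
Given a policy, let $\cG$ be an event, determined by the arrivals, on which $b_t\ge0$ for all $t$ and $q$ lies in a fixed family $\cQ$ of size $n^{O(1)}$. For every $M$, some code with $k$ readings has success probability at least
\[
\E\Big[\one_\cG\Phi\Big(\frac{cD-J-r}s\Big)\Big]-O\Big(\delta_n+\frac{\E[\one_\cG(|D|+J)]}n\Big).
\]
\end{lemma}

\begin{IEEEproof}
On a piece of length $\ell$, draw $\xi\sim\mathcal N(0,I_\ell)$ conditioned on
\[
\ell-1\le\|\xi\|^2\le\ell,\qquad \sum_{i\le t}\xi_i^2\le\frac t\ell\|\xi\|^2\ \text{ for all }t\le\ell.
\]
The first condition has probability of order $\ell^{-1/2}$. Every vector has a cyclic shift satisfying the second, namely the one that starts just after a maximum of the partial sums of $\xi_i^2-\|\xi\|^2/\ell$. By symmetry, the second condition has conditional probability at least $1/\ell$. Concatenate independent pieces. The density of the resulting word is at most $\Gamma=e^{O(\log^2n)}$ times the standard normal density.

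Draw such words $\xi(1),\ldots,\xi(M)$ independently, and let $x_q(w)$ have symbols $\sqrt{q(t)}\,\xi_t(w)$. The transmitter sends $x_q(W)$ for the schedule $q$ produced by the policy. This word fits $q$, and $B_t\ge b_t$ for all $t$. Hence $\cG\subseteq\cS$.

The receiver does not know $q$. It looks for a unique $w$ such that
\[
\imath_{q'}(x_{q'}(w);Y^n)>\gamma:=\log(nM|\cQ|\Gamma)
\]
for some $q'\in\cQ$. If $\xi(w)$ were standard normal, $\exp\imath_{q'}(x_{q'}(w);y)$ would have mean one for each $y$. The words of wrong messages are independent of $Y^n$. By Markov's inequality, one of them passes the test with probability at most $M|\cQ|\Gamma e^{-\gamma}=1/n$. For the true message, take $q'=q$ on $\cG$ and apply Lemma~\ref{na}, noting that $\gamma=nC+r+O(\log^2n)$. Some codebook does at least as well as the average.
\end{IEEEproof}

\subsection{Building the Reserve}

Let $t_*=\lfloor n-n/\log n\rfloor$.

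\begin{lemma}\label{open}
Let $\tau$ be an integer with $n-n/(2\log n)\le\tau\le n$, and let $|\mu|\le\sigma\sqrt{n\log n}$. There is a deterministic schedule on $\{1,\ldots,\tau\}$, with $O(\log n)$ pieces and $\sum_t\psi(q(t))=O(\log^2n)$, such that
\begin{enumerate}
\item $\Pr[b_t<0\text{ for some }t\le t_*]\le1/n$;
\item $b_t\ge F_t+\mu$ for $t_*\le t\le\tau$, with equality at $t=\tau$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We specify $h(t)=\sum_{i\le t}(P-q(i))=b_t-F_t$. Let $t_0=\lceil8\E[E_1^2]P^{-2}\log n\rceil$. Stay silent up to $t_0$, which contributes $O(\log n)$ to $\sum\psi$ and keeps $b_t\ge0$. Set $h(t)=P\sqrt{t_0t}$ at the points $2^it_0<t_*$, $i\ge0$, and at $t_*$. Set $h(\tau)=\mu$, and interpolate linearly.

A piece starting at $t'\in[t_0,t_*)$ has length at most $t'$ and slope between $0$ and $\frac P2\sqrt{t_0/t'}$. Its power is thus in $[P/2,P]$, and it contributes $O(t_0)$. Since $h(t_*)\ge\sigma\sqrt{n\log n}\ge\mu$, the last piece has power at least $P$, and the second claim holds. That piece has length of order $n/\log n$ and releases $O(\sqrt{n\log n})$ units of energy, so it contributes $O(\log^2n)$.

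Finally, $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\kappa(\lambda)\le\lambda^2\E[E_1^2]/2$. For $t_0\le t\le t_*$, we have $h(t)\ge P\sqrt{t_0t/2}$, so Chernoff's bound yields
\[
\Pr[F_t<-h(t)]\le\exp\Big(-\frac{P^2t_0}{4\E[E_1^2]}\Big)\le n^{-2}.
\]
A union bound proves the first claim.
\end{IEEEproof}

Now let $(u,v)$ attain (\ref{nu}). Use Lemma~\ref{open} with $\tau=n$ and $\mu=u\sigma\sqrt n$, and let $\cG=\{b_t\ge0\text{ for all }t\}$. By Kolmogorov's inequality, $\max_{t_*\le t\le n}|F_n-F_t|/\sqrt n\to0$ in probability. The central limit theorem then gives $\Pr[\cG]\ge\Phi(u)-o(1)$. Here $D=-\mu$ and $J=O(\log^2n)$ are deterministic. For $r=-(\nu+\eta)\sqrt n+o(1)$ with $\eta>0$, Lemma~\ref{code} gives success probability at least
\[
\Phi(u)\,\Phi(v+\eta/\sqrt V)-o(1),
\]
which exceeds $1-\epsilon$ for large $n$. This completes the proof of Theorem~\ref{th0}.

\section{The Read-and-Rescale Scheme}

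Let $k\ge1$ and $0<\eta<2/k$. We choose the reading times to equalize the $k+2$ terms obtained from (\ref{amgm}):
\[
\ell_j=\lfloor\theta n\rho^{1-j}\rfloor\quad(2\le j\le k+1),\qquad \ell_1=n-\sum_{j\ge2}\ell_j.
\]
The reserves are $\mu_{k+2}=0$ and
\begin{align*}
\mu_1&=\big\lceil\sigma\sqrt{(1+\eta)\Lambda\theta n}\,\big\rceil,\\
\mu_j&=\big\lceil\sigma\sqrt{(1+\eta)\Lambda\ell_j}\,\big\rceil,\qquad 2\le j\le k+1.
\end{align*}
In segment 1, use Lemma~\ref{open} with $\tau=\ell_1$ and $\mu=\mu_1$. After each reading, set aside the next reserve and spread the rest evenly over the next segment. That is, segment $j\ge2$ is one piece with power
\[
q_j=P+\frac{(\lfloor b_{\tau_{j-1}}\rfloor-\mu_j)^+}{\ell_j}.
\]
We show that this policy supports
\begin{equation}\label{rach}
r=\sqrt{nV_E}\,\Phi^{-1}(\epsilon)-(1+2\eta)(k+2)T+o(1).
\end{equation}

\subsection{Feasibility and Loss}

Let $A_0$ be the event that $\sum_tE_t>n^2$ or that $b_t<0$ for some $t\le t_*$. It has probability $O(1/n)$. For $1\le j\le k+1$, let $A_j$ be the event that
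\[
F_t-F_{\tau_{j-1}}<\mu_{j+1}-\mu_j
\]
for some $t>t_*$ in segment $j$. Let $\cG$ be the event that none of $A_0,\ldots,A_{k+1}$ occurs.

On $\cG$, Lemma~\ref{open} gives $b_t\ge\mu_2$ for $t_*<t\le\tau_1$. Inductively, if $b_{\tau_{j-1}}\ge\mu_j$, then throughout segment $j$,
\[
b_t\ge\mu_j+F_t-F_{\tau_{j-1}}\ge\mu_{j+1}.
\]
Thus $b_t\ge0$ for all $t$, and $b_{\tau_j}\le\bar b_j:=\mu_j+|\Delta_j|+1$. The schedule is determined by $k$ integers in $[0,n^2]$, so Lemma~\ref{code} applies.

Put $L=cb_n+J$, so that $D=F_n-b_n$ and $cD-J=cF_n-L$. Since $\psi(P+y)\le c^2y^2$ for $y\ge0$, on $\cG$ we have
\[
L\le O(\log^2n)+\sum_{j=1}^k\frac{c^2\bar b_j^2}{\ell_{j+1}}+c\bar b_{k+1}.
\]
By (\ref{scales}), the corresponding deterministic quantity is
\begin{align*}
L_0&:=\sum_{j=1}^k\frac{c^2\mu_j^2}{\ell_{j+1}}+c\mu_{k+1}\\
&\phantom{:}=\big(k(1+\eta)+2\sqrt{1+\eta}+o(1)\big)T.
\end{align*}
Because $\E\Delta_j^2=\sigma^2\ell_j=o(\mu_j^2)$, we get $\E[\one_\cG(L-L_0)^+]=o(T)$. Also $\E[\one_\cG(|D|+J)]=O(\sqrt n)$. Let $\Phi_0=\Phi((cF_n-L_0-r)/s)$. By Lemma~\ref{code} and the Lipschitz property of $\Phi$, the success probability is at least
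\begin{equation}\label{succ}
\E\Phi_0-\sum_{j=0}^{k+1}\E[\one_{A_j}\Phi_0]-o(T/\sqrt n).
\end{equation}

\subsection{Errors Due to Energy Shortage}

For $j\ge2$, we have $\mu_{j+1}=o(\mu_j)$, so (\ref{tailup}) and (\ref{scales}) give
\[
\Pr[A_j]\le e^{-(1+\eta-o(1))\Lambda/2}=o(T/\sqrt n).
\]
For $j=1$, (\ref{tailup}) gives only $\Pr[A_1]\le e^{-(1+\eta-o(1))\theta\Lambda/2}$. However, a harvest poor enough to cause $A_1$ would rarely have supported the message. Let $t>t_*$ be the first time at which $A_1$ occurs, and condition on the arrivals up to $t$. Then $n-t=o(n)$ and
\[
L_0+r-cF_t\ge(1-o(1))\,a\sqrt{(1+\eta)\Lambda\theta n}.
\]
Applying (\ref{be}) to the remaining $n-t$ arrivals bounds the conditional mean of $\Phi_0$ by
\[
\exp\Big(-(1+\eta-o(1))\frac{a^2\theta\Lambda}{2V}\Big)+O(n^{-1/2}).
\]
Since $\theta(1+a^2/V)=1$,
\[
\E[\one_{A_1}\Phi_0]\le e^{-(1+\eta-o(1))\Lambda/2}+O(n^{-1/2})=o(T/\sqrt n).
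\]
Finally, $L_0\le(1+\eta+o(1))(k+2)T$. By (\ref{be}) and (\ref{rach}), the bound (\ref{succ}) is at least
\[
\Phi\Big(\Phi^{-1}(1-\epsilon)+\frac{\eta(k+2)T}{\sqrt{nV_E}}\Big)-o(T/\sqrt n),
\]
which exceeds $1-\epsilon$ for large $n$. Letting $\eta\downarrow0$ completes the proof of Theorem~\ref{thk}.

\section{Conclusion}

We determined the value of a fixed number of battery readings on the energy harvesting AWGN channel, for an unlimited battery, i.i.d.\ arrivals with positive variance and finite third moment, and energy shortage counted as an error. Codes that use no energy information, such as save-and-transmit, lose an explicit multiple of $\sqrt n$ nats relative to an informed transmitter. With $k\ge1$ readings, the loss is an explicit multiple of $n^{1/(k+2)}(\log n)^{(k+1)/(k+2)}$. Neither adaptive timing nor access to the full arrival history at each reading improves its constant. Our converse does not cover schemes that tolerate skipped symbols, or a number of readings that grows with $n$.

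\end{document}
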